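\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\wt}{\widetilde}
\newcommand{\vep}{\varepsilon}

\begin{document}

\title[Empirical likelihood for stable laws]{Empirical likelihood for stable laws is efficient up to its existence threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The empirical likelihood (EL) estimator for $\alpha$-stable laws is studied when the moment conditions are the values of the characteristic function at $\tau,2\tau,\dots,k\tau$. The existing theory for this estimator lets $k$ grow more slowly than $n^{1/3}$. We show that the EL score agrees asymptotically with the trigonometrically approximated score used by Matsui and Sueishi, and that the EL estimator attains the Cram\'er--Rao bound, whenever $k\log k$ stays below $\Lambda n(\sigma\tau)^\alpha$ by a fixed factor. Here $\Lambda$ is an explicit constant, and the only other conditions are $\tau\to0$, $k\tau\ge n^\delta$ and $k\le n^{1-\delta}$ for some $\delta>0$. The constant is sharp: beyond it, with probability tending to one, the empirical likelihood vanishes on the whole compact parameter set. In particular, unpenalized EL can be efficient with $n^{1-\delta}$ moment conditions for arbitrarily small $\delta$.
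\end{abstract}
\maketitle

\section{Introduction}

This paper determines how many values of the characteristic function (ch.f.) can be used by the empirical likelihood (EL) estimator of a stable law. On equidistant grids that refine and widen at polynomial rates, we show that the estimator stays efficient until no weighting of the sample satisfies the moment conditions any more. We also locate this point, including the constant.

Feuerverger and McDunnough \cite{fm} showed that finitely many values of the empirical ch.f. carry nearly all of the Fisher information. Kunitomo and Owada \cite{ko} applied EL \cite{owen,ql} to these moment conditions. In their result, as described in \cite{ms}, the largest frequency is fixed and the number of frequencies is $k=O(n^{1/3-\eta})$, where $n$ is the sample size. The Cram\'er--Rao bound is then reached through a second limit. Restrictions of this kind led to estimators that avoid reweighting the sample. Carrasco and Florens \cite{cf} regularize a continuum of moment conditions. Matsui and Sueishi \cite{ms} solve the projected score equation of Brant \cite{brant}, and prove efficiency of this trigonometrically approximated maximum likelihood (TML) estimator for grids with $k$ much larger than $n$. This leaves open where EL really parts from TML.

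The general theory of EL with a growing number $r$ of moment conditions \cite{din,hmv,cpq,ccc} does not settle the question. It expands the Lagrange multiplier and works below $r=n^{1/2}$. For instance, the asymptotic normality in \cite{ccc} requires $r^3/n\to0$. The recent improvement \cite{new} concerns just-identified models under a uniform sub-Gaussian condition, which trigonometric moments violate. Newey and Smith \cite{ns} found that the leading bias of EL lacks the terms that make the bias of GMM grow with $r$, which suggests that more is true. In our setting $k$ may be any power of $n$ below one. Near the threshold, the relative fluctuation of the sample at the resolution of the grid does not even tend to zero uniformly. We therefore use no expansion of the multiplier. An identity from convex duality and a coupling of the sample with a dilated copy take its place.

The existence of EL is the existence of a positive quadrature rule on random nodes. Hayakawa et al.\ \cite{hlo} bound the required sample size through the Tukey depth, up to a factor of the order of the dimension. For uniform nodes, the method of Mhaskar et al.\ \cite{mnw} shows that a large multiple of $k\log k$ nodes suffices; see \cite{nsu,kunis} for recent related work. We need the exact constant, a density that degenerates with $n$, and pointwise bounds on the weights.

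Section \ref{sec:el} defines the estimator. Section \ref{sec:asy} gives the existence threshold and then the main result, Theorem \ref{thm:eff}. Section \ref{sec:num} evaluates the threshold on grids close to those simulated in \cite{ms}. The proofs are in the Appendix.

\section{Empirical likelihood with trigonometric moment conditions}\label{sec:el}

\subsection{Preliminary}
Let $\theta=(\mu,\sigma,\alpha,\beta)$ range over $\mathring\Theta=\R\times(0,\infty)\times(0,2)\times(-1,1)$ and put
\[
\varphi(u;\theta)=\exp\Big(i\mu u-|\sigma u|^\alpha\big\{1+i\beta\,\mathrm{sign}(u)\tan\tfrac{\pi\alpha}2\,(|\sigma u|^{1-\alpha}-1)\big\}\Big),
\]
extended by continuity to $\alpha=1$. Write $f(x;\theta)$ for the density, $S=\partial_\theta\log f$ for the score and $I(\theta)$ for the Fisher information. The density is positive. As $|x|\to\infty$ it is asymptotic to the L\'evy density
\begin{equation}\label{levy}
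\Pi(x;\theta)=\pi^{-1}\sigma^\alpha\,\Gamma(1+\alpha)\sin\tfrac{\pi\alpha}2\,(1+\beta\,\mathrm{sign}\,x)\,|x|^{-1-\alpha};
\end{equation}
see \cite{nolan}. The model is identifiable and $I(\theta)$ is non-singular \cite[Theorem 3.1 and its proof]{matsui}.

We fix a compact set $\cC\subset\mathring\Theta$ and observe i.i.d.\ $X_1,\dots,X_n$ whose parameter $\theta_0$ is interior to $\cC$. The frequencies are $\tau,2\tau,\dots,k\tau$, where $\tau$ and $k$ depend on $n$. Throughout we assume
\begin{equation}\label{grid}
\tau\to0,\qquad \liminf k\tau>0 .
\end{equation}
We write w.h.p.\ for ``with probability tending to one''.

\subsection{Empirical likelihood estimation}
The moment conditions depend on $X_i$ only through $Y_i=\tau X_i/2\pi\in\T=\R/\mathbb Z$, which has the wrapped density
\[
p_\theta(y)=\frac{2\pi}{\tau}\sum_{j\in\mathbb Z}f\Big(\frac{2\pi(y+j)}{\tau};\theta\Big),\qquad p:=p_{\theta_0}.
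\]
Let $\cT_j$ be the space of real trigonometric polynomials on $\T$ of degree at most $j$. We call positive weights $w_1,\dots,w_n$ \emph{exact on $\cT_j$ for $p_\theta$} if
\[
\frac1n\sum_{i=1}^n w_i\,q(Y_i)=\int q\,p_\theta\qquad\text{for all }q\in\cT_j .
\]
For $j=k$ this says that $(w_i/n)$ is a probability vector under which the ch.f.\ of the sample equals $\varphi(\cdot;\theta)$ on the grid. The log empirical likelihood is
\[
\ell_n(\theta)=\sup\Big\{\sum_i\log w_i:\ w\text{ is exact on }\cT_k\text{ for }p_\theta\Big\},\qquad\sup\emptyset=-\infty,
\]
and the EL estimator $\hat\theta_n$ is any maximizer of $\ell_n$ over $\cC$.

Suppose that the $Y_i$ are distinct, $n>2k$ and $\ell_n(\theta)>-\infty$. The supremum is then attained, and Lagrange's rule gives $w_i=1/q_\theta(Y_i)$ for a unique $q_\theta\in\cT_k$. The moment vectors of positive weights form an open cone. On this cone the optimal value is concave with a unique supergradient, and hence differentiable. Thus
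\begin{equation}\label{dual}
\int q_\theta p_\theta=1,\qquad \ell_n(\theta)=-\sum_i\log q_\theta(Y_i),\qquad \partial_\theta\ell_n(\theta)=n\int q_\theta\,\partial_\theta p_\theta .
\end{equation}
Note that $q_\theta$ may be negative between the sample points.

\subsection{The TML score}
Let $g(x)$ be the vector of $\cos j\tau x$ and $\sin j\tau x$, $1\le j\le k$, with mean $\gamma(\theta)$ and covariance matrix $\Sigma(\theta)$ under $\theta$. The TML estimator of \cite{ms} is a root of
\[
\wt S_n(\theta)=\frac1n\sum_i\wt S(X_i;\theta),\qquad \wt S(x;\theta)=\partial_\theta\gamma(\theta)\,\Sigma(\theta)^{-1}\{g(x)-\gamma(\theta)\}.
\]
As a function of $y=\tau x/2\pi$, $\wt S$ is the projection of $\partial_\theta\log p_\theta$ onto $\cT_k$ in $L^2(p_\theta)$; see \cite{brant} and \cite[Section 3.2]{ms}. Unlike $\ell_n$, it is defined for every $k$ and $n$.

\section{Asymptotics of empirical likelihood estimation}\label{sec:asy}

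\subsection{Existence of the empirical likelihood}\label{sub:ex}
With $\zeta(s,y)=\sum_{j\ge0}(j+y)^{-s}$, define
\[
\Lambda(\alpha,\beta)=\frac{\Gamma(1+\alpha)\sin(\pi\alpha/2)}{\pi(2\pi)^\alpha}\min_{0<y<1}\big\{(1+\beta)\zeta(1+\alpha,y)+(1-\beta)\zeta(1+\alpha,1-y)\big\}.
\]
For example, $\Lambda(1,0)=1/2$. The governing quantity is
\[
\kappa_n=\frac{\Lambda(\alpha_0,\beta_0)\,n\,(\sigma_0\tau)^{\alpha_0}}{k\log k}.
\]
Its numerator is asymptotic to $n\min p$, the intensity of the wrapped sample at its thinnest point.

\begin{theorem}\label{thm:ex}
Assume \eqref{grid}.

$(\mathrm i)$ If $\limsup\kappa_n<1$, then w.h.p.\ $\ell_n(\theta)=-\infty$ for all $\theta\in\cC$.

$(\mathrm{ii})$ If $\liminf\kappa_n>1$, then there are constants $0<c<C$ such that w.h.p.\ some weights in $[c,C]$ are exact on $\cT_k$ for $p$. In particular $\ell_n(\theta_0)>-\infty$.
\end{theorem}

The threshold is the point at which the wrapped sample leaves an arc of length $1/k$ empty. Excluding long gaps by a test polynomial, as in (i), is a classical device (cf.\ \cite{yudin}). Part (ii) says that no combination of shorter gaps obstructs the weights earlier. Its proof ends with a Hahn--Banach step of the kind used in \cite{mnw}.

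\begin{remark}
If the largest frequency $u=k\tau$ is fixed, as in \cite{ko}, the critical number of frequencies is asymptotic to
\[
\big\{(1+\alpha_0)\Lambda(\alpha_0,\beta_0)(\sigma_0u)^{\alpha_0}\,n/\log n\big\}^{1/(1+\alpha_0)} .
\]
In that framework $1/3$ is therefore the largest exponent that works for all $\alpha_0<2$.
\end{remark}

\subsection{Efficiency up to the threshold}\label{sub:eff}
We now state the main result.

\begin{theorem}\label{thm:eff}
Suppose that $\tau\to0$ and $\liminf\kappa_n>1$, and that $k\tau\ge n^\delta$ and $k\le n^{1-\delta}$ for some $\delta>0$. Then w.h.p.\ $\ell_n$ is finite and differentiable on $\cC$, and for every $\vep>0$
\begin{equation}\label{main}
\sup_{\theta\in\cC}\big|n^{-1}\partial_\theta\ell_n(\theta)-\wt S_n(\theta)\big|=O_p\big(n^{\vep-1}\sqrt k\big).
\end{equation}
Moreover,
\[
\sqrt n\,(\hat\theta_n-\theta_0)=I(\theta_0)^{-1}\frac1{\sqrt n}\sum_{i=1}^nS(X_i;\theta_0)+o_p(1)\ \stackrel d\to\ N\big(0,I(\theta_0)^{-1}\big),
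\]
and $2\{\ell_n(\hat\theta_n)-\ell_n(\theta_0)\}\stackrel d\to\chi^2_4$.
\end{theorem}

Solving $\kappa_n=1$ for $k$ turns the two theorems into a dichotomy.

\begin{corollary}
Let $\tau=n^{-a}$ with $0<a<1/(1+\alpha_0)$, let $\delta>0$, and put
\[
k_n^*=\frac{\Lambda(\alpha_0,\beta_0)\,\sigma_0^{\alpha_0}}{1-a\alpha_0}\cdot\frac{n^{1-a\alpha_0}}{\log n}.
\]
If $n^{a+\delta}\le k\le(1-\delta)k_n^*$, the EL estimator is asymptotically normal and efficient. If $k\ge(1+\delta)k_n^*$, then w.h.p.\ the empirical likelihood vanishes on $\cC$.
\end{corollary}

Here is the idea of the proof. If the moment functions were indicators of the cells of a partition, EL would be the multinomial likelihood, however many cells there were, as long as none is empty. The reason is that step functions form an algebra. The space $\cT_k$ is almost an algebra, since multiplication by a smooth function leaves it only through the frequencies near $k$. Let $J_j$ be the value of $-\ell_n(\theta_0)$ when $j$ frequencies are used. Proposition \ref{prop:id} bounds the difference between the EL score and the likelihood score of the $Y_i$ essentially by $J_{k+m}-J_{k-m}$, with $m$ slightly larger than $\sqrt k$. It is a relative of the Pythagorean identity for information projections \cite{csiszar}. Proposition \ref{prop:dil} shows that this increment is at most about $m$. A dilation of the circle lowers the degree from $k+m$ to below $k-m$, and the law of the sample is restored by redrawing a fraction $O(m/k)$ of the points.

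\begin{remark}
(i) The TML equation may have several roots, and \cite{ms} selects one with a preliminary estimator. By \eqref{main}, $\wt S_n$ is approximately the gradient of $\ell_n/n$, whose global maximizer needs no such selection. On the other hand, the grids in the efficiency theorem of \cite{ms} have $k>n$ and lie far beyond the threshold. The advantage of TML on very fine grids is thus real.

(ii) We do not treat the case $\kappa_n\to1$. Nor do we prove efficiency when $k\tau$ or $n/k$ grows more slowly than every power of $n$.
\end{remark}

\section{Numerical values of the threshold}\label{sec:num}
The table gives $\kappa_n$ for $n=1000$, $\sigma_0=1$ and $\beta_0=0$. The three grids have the same spacings, and nearly the same ranges, as those in \cite[Section 4]{ms}.
\begin{center}
\begin{tabular}{|l|ccccc|}\hline
$\alpha_0$&0.5&1.0&1.3&1.6&1.9\\ \hline
$\Lambda(\alpha_0,0)$&0.76&0.50&0.34&0.19&0.044\\ \hline
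$\tau=1,\ k=5$&94&62&42&23&5.4\\
$\tau=0.5,\ k=10$&23&11&6.0&2.7&0.51\\
$\tau=0.05,\ k=100$&0.37&0.054&0.015&0.003&0.0003\\ \hline
\end{tabular}
\end{center}
Matsui and Sueishi report that EL with spacing $0.5$ deteriorates for $\alpha\ge1.7$, and they switch to spacing $1$ at $\alpha=1.9$. They use spacing $0.05$ for TML only. These choices match the side of $1$ on which $\kappa_n$ falls. The agreement is only indicative, since their grids are slightly shifted and $k$ is small.

\appendix
\section{Auxiliary results and proofs for Subsection \ref{sub:ex}}

The letters $c,C$ denote positive constants that may change from line to line and do not depend on $n$ or on $\theta\in\cC$. All statements are for large $n$. Let $\|y\|$ be the distance from $y$ to $\mathbb Z$, and put
\[
d(y)=\tau+\|y\|,\qquad N(y)=np(y)/k .
\]
We write $\hat h(u)=\int h(x)e^{-2\pi iux}dx$. Fix even real Schwartz functions $U$ and $V$ such that $U\ge0$, $U(0)=1$, $\hat U$ is supported in $[-\frac12,\frac12]$, and $\hat V$ has compact support and equals $1$ on $[-1,1]$. Convolution with $V_k(y)=k\sum_jV(k(y+j))$ reproduces $\cT_k$.

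\begin{lemma}\label{lem:dens}
Let $\partial_\theta^l$ be any derivative of order $l$ in $\theta$. Uniformly in $\theta\in\cC$ and $\tau\le1$,
\[
p_\theta\asymp\tau^\alpha d^{-1-\alpha},\qquad |\partial_y^j\partial_\theta^lp_\theta|\le C_{j,l}\,d^{-j}p_\theta\log^l(1+d/\tau).
\]
\end{lemma}

\begin{proof}
Put $e_l(x)=(1+|x|)^{-1-\alpha}\log^l(2+|x|)$. The claim follows by summation over periods from
\begin{equation}\label{fb}
f\ge c\,e_0,\qquad|\partial_x^j\partial_\theta^lf|\le C_{j,l}(1+|x|)^{-j}e_l .
\end{equation}
Let $\Pi_1$ be $\Pi$ times a fixed smooth cutoff that is $0$ on $[-1,1]$ and $1$ outside $[-2,2]$. By the L\'evy--Khintchine formula, $f=f_0*\sum_{r\ge0}\Pi_1^{*r}/r!$, where $f_0\ge0$ and
\[
\int e^{iux}f_0\,dx=\exp\Big\{-\int\Pi_1+ib(\theta)u+\int(e^{iux}-1-iux)(\Pi-\Pi_1)\,dx\Big\}.
\]
The drift $b$ is smooth because $\log\varphi(1;\theta)$ is smooth, also at $\alpha=1$. The right side is $O(e^{-|\sigma u|^\alpha})$, and all derivatives of its exponent grow at most polynomially in $u$. Hence $f_0$ and its $\theta$-derivatives are Schwartz functions, uniformly on $\cC$.

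Both $\partial_\theta$ and $\mathcal Dh=(xh)'$ obey the Leibniz rule for convolutions. Since $\mathcal D^j\partial_\theta^l\Pi_1=O(e_l)$ and $e_l*e_{l'}=O(e_{l+l'})$, termwise differentiation gives $\mathcal D^j\partial_\theta^lf=O(e_l)$. This is the upper bound in \eqref{fb} for $|x|\ge1$. For $|x|\le1$, put the $x$-derivatives on $f_0$. The lower bound follows from $f\ge f_0*\Pi_1$ for large $|x|$, and from positivity and continuity otherwise.
\end{proof}

By \eqref{levy}, $\tau^{-\alpha_0}p$ converges uniformly on compact subsets of $(0,1)$ to a multiple of the function minimized in the definition of $\Lambda$. Together with the lemma and \eqref{grid}, this gives
\begin{equation}\label{mod}
\min N\sim\kappa_n\log k,\qquad p_\theta(y)\le C_0(1+k\|y-y'\|)^3p_\theta(y').
\end{equation}
Call a function $v>0$ \emph{moderate} if $v(y)\le C_0(1+k\|y-y'\|)^5v(y')$ for all $y,y'$. Put
\[
\|q\|_v=\int|q|\,v\,p,\qquad q^*(y)=\sup_{\|y'-y\|\le1/k}\big\{|q(y')|+|q'(y')|/k\big\}.
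\]

\begin{lemma}\label{lem:ls}
Let $q\in\cT_{2k}$ and let $v$ be moderate.

$(\mathrm i)$ For every $l$ we have $q^*(y)\le C_l\,k\int(1+k\|y-z\|)^{-l}|q(z)|\,dz$. Hence $\|q^*\|_v\le C\|q\|_v$.

$(\mathrm{ii})$ If a set $E$ fills at least a proportion $c_1$ of every arc of length $1/k$, then $\|q\|_v\le C(c_1)\int_E|q|\,v\,p$.
\end{lemma}

\begin{proof}
Part (i) follows from $q=q*V_{2k}$. For (ii) we use the Logvinenko--Sereda theorem \cite{kov}. It states that $\int_\R|h|\le C(c_1)\int_E|h|$ if $h\in L^1(\R)$, $\hat h$ is supported in $[-3k,3k]$, and $E$ fills at least a proportion $c_1$ of every interval of length $1/k$. Apply it to $h(y)=q(y)U(k(y-z))$ and integrate against $k(vp)(z)\,dz$ over one period. Then use $\int_\R kU(k(y-z))(vp)(z)\,dz\asymp(vp)(y)$.
\end{proof}

The next proposition contains Theorem \ref{thm:ex} (ii).

\begin{proposition}\label{prop:w}
If $\liminf\kappa_n>1$, the following hold w.h.p.

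$(\mathrm a)$ $n^{-1}\sum_iv(Y_i)|q(Y_i)|\asymp\|q\|_v$, uniformly in $q\in\cT_k$ and moderate $v$.

$(\mathrm b)$ There are weights $a_i\in[c,C]$, exact on $\cT_k$ for $p$, with $(a_i-1)^2\le C\log k/N(Y_i)$.

$(\mathrm c)$ Every arc of length $2/k$ contains a sample point.
\end{proposition}

\begin{proof}
Fix $\kappa>1$ with $N\ge\kappa\log k$. Choose $1/\kappa<b<b'<1$ and $\vartheta\in(0,1)$ with $\kappa b(1-\vartheta+\vartheta\log\vartheta)>1$. Put $k'=\lceil k/b'\rceil$, and take $\hat V$ supported in $(-1/b',1/b')$, so that $V_k$ has degree less than $k'$. We shall choose a large integer $B$ and then a large $H$. Until the last paragraph of the proof, $c$ and $C$ do not depend on $B$ or $H$.

\emph{Step 1: the sample.} Divide $\T$ into cells of length $1/(Bk')$. Call a cell \emph{poor} if it contains fewer than $\vartheta$ times its expected number of points. Let $E_z$ be the union of the poor cells meeting $[z-B/k,z+B/k]$. W.h.p.,
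\begin{itemize}
\item[(E1)] $|E_z|<b/k$ for all $z$;
\item[(E2)] all poor cells lie in $\{N\le\frac12H\log k\}$;
\item[(E3)] each arc $[j/k,(j+1)/k)$ contains at most $e^2$ times its expected number of points.
\end{itemize}
Indeed, by Chernoff's bound, given cells of total length at least $b/k$ are all poor with probability at most $k^{-\kappa b(1-\vartheta+\vartheta\log\vartheta)}$. For fixed $B$ only $O(k)$ families of cells are relevant to (E1). Chernoff's bound also gives (E3), and (E2) when $H$ is large. Part (c) follows from (E1). The upper bound in (a) follows from (E3) and Lemma \ref{lem:ls} (i).

Let $\Omega$ be the union of the cells meeting $\{N\le H\log k\}$. On $\Omega$ we have $p\le CH\min p$, so $d$ is bounded away from zero there. By Lemma \ref{lem:dens}, for each fixed $R$,
\begin{equation}\label{flat}
p(y)/p(y')\to1\quad\text{uniformly for }y'\in\Omega,\ k\|y-y'\|\le R .
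\end{equation}

\emph{Step 2: preliminary weights.} Let $h_z$ be the function of mean one that vanishes on $E_z+\mathbb Z/k'$ and is constant elsewhere. It has period $1/k'$. By (E1) and $b<b'$, it is bounded by a constant $C_1$. Put
\[
h(y,y')=\frac k{2B}\int_{\|z-y\|\le B/k}h_z(y')\,dz,\qquad h(y)=h(y,y).
\]
Then $h=0$ on poor cells, and $h=1$ off $\Omega$ by (E2) and \eqref{flat}. Also
\begin{equation}\label{hl}
|h(y,y')-h(y')|\le C_1k\|y-y'\|/B .
\end{equation}
Set $a_i^0=1$ if $Y_i\notin\Omega$. In each cell $Q\subset\Omega$, divide the total weight $n\int_Qhp$ equally among the sample points. Then $0\le a_i^0\le C_1/\vartheta$, and every cell $Q$ carries weight at least $\vartheta n\int_Qhp$.

On the arc of length $1/k'$ centred at $y$, the function $h(y,\cdot)$ has mean one, so it exceeds $3/4$ on a proportion at least $1/(4C_1)$. By \eqref{hl}, $h\ge1/2$ on that subset when $B\ge4C_1$. For large $B$, Lemma \ref{lem:ls} now yields
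\begin{equation}\label{low}
\frac1n\sum_ia_i^0\,v(Y_i)|q(Y_i)|\ge c\int(|q|-q^*/B)\,h\,v\,p\ge c\|q\|_v .
\end{equation}
This completes (a).

\emph{Step 3: the error of these weights.} The function $\omega=\min\{1,(H\log k/N)^{1/2}\}$ is moderate. By \eqref{flat}, $\omega\ge1/2$ within distance $B/k$ of $\Omega$. Write $n^{-1}\sum a_i^0\delta_{Y_i}-p\,dy=\xi_1+\xi_2+\xi_3$, where
\begin{gather*}
\xi_1=1_\Omega\Big(\frac1n\sum a_i^0\delta_{Y_i}-hp\,dy\Big),\qquad\xi_2=(h-1)p\,dy,\\
\xi_3=1_{\Omega^c}\Big(\frac1n\sum\delta_{Y_i}-p\,dy\Big).
\end{gather*}
We claim that w.h.p.
\begin{equation}\label{res}
\Big|\int q\,d\xi_l\Big|\le C\|q\|_\omega/B,\qquad q\in\cT_k,\ l=1,2,3 .
\end{equation}
For $l=1$ this follows from Lemma \ref{lem:ls} (i), because $\xi_1$ gives mass zero to each cell.

For $l=2$, note that $h(y,\cdot)-1$ has no frequencies below $k'$. Hence $(V_k*\xi_2)(y)$ equals
\[
\int V_k(y-y')\big[\{h(y')-1\}\{p(y')-p(y)\}+p(y)\{h(y')-h(y,y')\}\big]dy' .
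\]
By \eqref{mod}, \eqref{flat} and \eqref{hl}, its modulus is at most $\{o(1)+C/B\}p(y)$. Thus $|V_k*\xi_2|\le C\omega p/B$ within distance $B/k$ of $\Omega$. Elsewhere the same bound follows from the decay of $V$, since the density of $\xi_2$ is at most $C\omega p1_\Omega$ in modulus. Now use $\int q\,d\xi_2=\int q\,(V_k*\xi_2)$.

For $l=3$, observe that $1/n=\omega^2p/(Hk\log k)$ on $\Omega^c$. So $(V_k*\xi_3)(y)/(\omega p)(y)$ is a sum of independent centred variables whose sizes and total variance are at most $C/(H\log k)$. By Bernstein's inequality, its modulus exceeds $1/B$ with probability at most $k^{-2}$ when $H$ is large. W.h.p.\ this happens at none of the points $j/(2k')$. The polynomial $q\cdot(V_k*\xi_3)$ has degree less than $2k'$, so its integral is its average over these points. Lemma \ref{lem:ls} (i) then gives \eqref{res}.

\emph{Step 4: correction.} By \eqref{res}, (a) and \eqref{low}, for large $B$ and all $q\in\cT_k$,
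\[
\Big|\int qp-\frac1n\sum_i\Big(a_i^0+\frac{\omega(Y_i)}B\Big)q(Y_i)\Big|\le\frac1{2n}\sum_ia_i^0\,\omega(Y_i)|q(Y_i)| .
\]
By the Hahn--Banach theorem there are $t_i\in[-\frac12,\frac12]$ such that
\[
a_i=a_i^0\{1+t_i\omega(Y_i)\}+\omega(Y_i)/B
\]
is exact on $\cT_k$. Off $\Omega$ we have $a_i\ge1/2$ and $|a_i-1|\le\omega(Y_i)$. On $\Omega$ we have $1/(2B)\le a_i\le C$ and $N\le2H\log k$. This proves (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:ex} (i)}
Choose $b>1$ with $b^2\limsup\kappa_n<1$. There is a fixed closed arc, not containing $0$, on which $N\le b^{-2}\log k$. It contains at least $ck$ disjoint arcs of length $b/k$. Each of them is empty with probability at least $k^{-1/b-o(1)}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, w.h.p.\ one of the arcs is empty. Let $y_0$ be its centre.

Take $1/2<r<b/2$ and put
\[
W_0(x)=\frac{(x^2-r^2)\cos^2\pi x}{(x^2-1/4)^2}.
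\]
Since $\hat W_0$ vanishes outside $(-1,1)$, Poisson summation gives
\[
\int W_0=\sum_jW_0(j+\tfrac12)=2\pi^2(\tfrac14-r^2)<0 .
\]
For small fixed $s>0$, the function $W(x)=W_0((1-s)x)\,U(sx)$ decays rapidly, is non-negative for $|x|\ge b/2$, and has negative integral. Also $\hat W$ is supported in $[-1,1]$. Hence $q(y)=\sum_jW(k(y-y_0+j))$ belongs to $\cT_k$ and is non-negative at every $Y_i$. By Lemma \ref{lem:dens} and \eqref{mod},
\[
\frac k{p_\theta(y_0)}\int q\,p_\theta=\int W(x)\frac{p_\theta(y_0+x/k)}{p_\theta(y_0)}\,dx\to\int W<0,
\]
uniformly in $\theta\in\cC$ and in $y_0$. So no positive weights are exact for any $\theta\in\cC$.\hfill$\square$

\section{Auxiliary results and proofs for Subsection \ref{sub:eff}}

We assume the conditions of Theorem \ref{thm:eff}. Fix $0<\vep<\delta/2$ and put
\[
m=\lceil n^\vep\sqrt k\,\rceil,\qquad t=m/k\to0,\qquad M=k\log^4n .
\]
Choose $\eta\in(0,1)$ so small that Proposition \ref{prop:w} applies with $k_1=\lfloor(1+\eta)k\rfloor$ in place of $k$. Let $\cG$ be the event that its conclusions hold for $k_1$, that the $Y_i$ are distinct, that every arc of probability $3n^{-1}\log n$ contains a sample point, and that
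\begin{equation}\label{asum}
\sum_i(a_i-1)^2\le k\log^2n,\qquad\sum_{\|Y_i\|\le2/\sqrt k}(a_i-1)^2\le\sqrt k\log^2n .
\end{equation}
Then $\cG$ holds w.h.p. For \eqref{asum}, use Markov's inequality and the identity $\E\sum_i1_Q(Y_i)/N(Y_i)=k|Q|$ for arcs $Q$.

A quantity is \emph{negligible} if it is $O(n^{-l})$ for every $l$, with non-random constants and uniformly in $\theta\in\cC$. The sign $\simeq$ means equality up to a negligible error, in the supremum norm for functions.

Let $D(w)=w-1-\log w$. On $\cG$, for $j\le k_1$, let $J_j$ be the minimum of $\sum D(w_i)$ over weights exact on $\cT_j$ for $p$. Such weights sum to $n$. As in \eqref{dual}, the minimizer is $w_i=1/q_j(Y_i)$ with $q_j\in\cT_j$, and
\[
\int q_j\,p=1,\qquad J_j=\sum_i\log q_j(Y_i)\ge0 .
\]

\subsection{A version of $J_j$ defined for every sample}
For $K\ge3$ let
\[
\psi_K(z)=\sup_{0<w\le K}\{(1-w)z-D(w)\}=
\begin{cases}D(1+z),&1+z\ge1/K,\\ \log K-(K-1)(1+z),&1+z<1/K.\end{cases}
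\]
This function is convex and $K$-Lipschitz in $z$, vanishes at $0$, and is non-decreasing in $K$. The formula gives $K\partial_K\psi_K\le2\psi_K$. Hence
\begin{equation}\label{psi}
\psi_K(z)\ge c\min(z^2,|z|),\qquad\psi_{\lambda K}\le\lambda^2\psi_K\quad(\lambda\ge1).
\end{equation}
If $w$ is exact on $\cT_j$ for $p$ and $j\ge k/2$, then testing with $\sum_lU(k(y-Y_i+l))$ shows that $w_i\le K_0N(Y_i)$ for a constant $K_0$. Put $\psi(y,z)=\psi_{K_0N(y)}(z)$ and $\nu_n(h)=\sum_ih(Y_i)-n\int hp$, and define
\begin{gather*}
F(Z)=\nu_n(Z)-\sum_i\psi(Y_i,Z(Y_i)),\qquad\cE(Z)=n\int\psi(y,Z(y))\,p(y)\,dy,\\
\wt J_j=\max\{F(Z):Z\in\cT_j,\ \cE(Z)\le M\}.
\end{gather*}
The constraint set is non-random and compact, and $\wt J_j\ge0$ is non-decreasing in $j$. By \eqref{psi} we have $|z|\le C(\sqrt\psi+\psi)$. So $\cE(Z)\le M$ implies, for every bounded $h$,
\begin{equation}\label{orl}
n\int|Zh|\,p\le C\Big(Mn\int h^2p\Big)^{1/2}+CM\|h\|_\infty .
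\end{equation}
Taking $h=V_{2k}(y-\cdot)/p$ shows that $\|Z\|_\infty\le n^C$ for all such $Z\in\cT_{2k}$.

\begin{lemma}\label{lem:J}
On $\cG$ we have $\cE(q_j-1)\le M$ and $\wt J_j=J_j$ for $k/2\le j\le k_1$.
\end{lemma}

\begin{proof}
Let $w$ be the minimizer for $J_j$. For $Z\in\cT_j$ we have $\nu_n(Z)=\sum(1-w_i)Z(Y_i)$. Since $w_i\le K_0N(Y_i)$, it follows that $F(Z)\le J_j$, with equality for $Z=q_j-1$. It remains to bound $\cE(Z)$ for this $Z$.

Since $J_j\ge0$ and $\sum a_iZ(Y_i)=0$,
\[
\sum_iD(q_j(Y_i))=\sum_iZ(Y_i)-J_j\le\sum_i(1-a_i)Z(Y_i).
\]
Choose a constant $c_0\in(0,\frac12)$ with $a_i\ge2c_0$. The inequality $sz\le D(1+z)+D(1-s)$, with $s=(1-a_i)/(1-c_0)$, gives
\[
(1-a_i)z\le(1-c_0)D(1+z)+C(a_i-1)^2 .
\]
By \eqref{asum} we obtain $\sum D(q_j(Y_i))\le Ck\log^2n$.

Let $G(z)=\sqrt{1+z^2}-1$, which is convex and comparable to $\min(z^2,|z|)$. Lemma \ref{lem:ls} (i), \eqref{mod} and Proposition \ref{prop:w} (a) give
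\[
Z^*(y)\le\frac C{N(y)}\sum_i(1+k\|y-Y_i\|)^{-5}|Z(Y_i)| .
\]
The coefficients have a bounded sum, by (a) with $q=1$. Jensen's inequality and integration therefore yield
\[
n\int G(Z^*)\,p\le C\sum_iG(Z(Y_i))\le Ck\log^2n .
\]
The lemma will follow from the pointwise bound $\psi(y,Z(y))\le C\log n\cdot G(Z^*(y))$.

This bound is clear if $Z(y)\ge-1/2$. Otherwise $Z^*(y)\ge1/2$, so $G(Z^*(y))\asymp Z^*(y)$, and
\[
\psi(y,Z(y))\le\log(K_0N(y))+K_0N(y)\max\{0,-q_j(y)\}.
\]
On $\cG$, the distance $r$ from $y$ to the sample satisfies $kr\le\min\{1,C\log n/N(y)\}$. Since $q_j$ is positive at the sample points, $-q_j(y)\le kr\,Z^*(y)$. The bound follows.
\end{proof}

\subsection{The cost of the highest frequencies}

\begin{proposition}\label{prop:dil}
We have $\E(\wt J_{k+m}-\wt J_{k-m})\le CtM$. Consequently $J_{k+m}-J_{k-m}=O_p(m\log^4n)$.
\end{proposition}

\begin{proof}
The second claim follows from the first by Markov's inequality and Lemma \ref{lem:J}.

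\emph{Step 1: an empirical process bound.} Let $\Xi\ge1$ be the largest ratio of observed to expected counts over the arcs $[j/k,(j+1)/k)$. The expected counts are at least $\log k$, so $\E\,\Xi\le C$ by Chernoff's bound. Let $b$ be a non-random function with $|b|\le1$. For $Z\in\cT_{2k}$,
\[
\nu_n(bZ)=n\int Zhp,\qquad h(y)=\frac{\nu_n(b\,V_{2k}(y-\cdot))}{np(y)} .
\]
By \eqref{mod}, $\E\,n\int h^2p\le Ck$ and $\|h\|_\infty\le C\Xi$. So \eqref{orl} gives
\begin{equation}\label{emp}
\E\sup\{|\nu_n(bZ)|:Z\in\cT_{2k},\ \cE(Z)\le M\}\le CM .
\end{equation}
In particular $\E\wt J_{k\pm m}\le CM$. From now on $Z$ is a measurable maximizer for $\wt J_{k+m}$. Since $F(Z)\ge0$,
\begin{equation}\label{self}
\sum_i\psi(Y_i,Z(Y_i))\le\nu_n(Z).
\end{equation}

\emph{Step 2: dilating the polynomial.} Let $x$ be uniform on $[\frac13,\frac23]$ and independent of the sample, and identify $\T$ with $[x-1,x)$. Put
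\[
\lambda=\frac{k+m}{k-2m}=1+O(t).
\]
By Lemma \ref{lem:dens}, $|yp'(y)/p(y)|\le C$ for $|y|\le2/3$. With \eqref{psi} this gives, on $[x-1,x)$,
\begin{equation}\label{dil}
p(y/\lambda)=\{1+O(t)\}p(y),\qquad\psi(y,z)\le(1+Ct)\,\psi(y/\lambda,z).
\end{equation}
Let $A=[x-1+2t,\,x-2t]$. Take a smooth $\chi_x$ with values in $[0,1]$ that equals $1$ on $A$, is supported in $[x-1+t,\,x-t]$, and satisfies $|\chi_x^{(l)}|\le C_lt^{-l}$. Define
\[
Z^\circ(y)=\chi_x(y)Z(y/\lambda).
\]
By convexity of $\psi$ and \eqref{dil}, $\cE(Z^\circ)\le(1+Ct)M$.

The $l$th Fourier coefficient of $Z^\circ$ is $\sum_{|j|\le k+m}\hat Z(j)\hat\chi_x(l-j/\lambda)$. Here $|j/\lambda|\le k-2m$, and $|\hat\chi_x(u)|\le C_a(t|u|)^{-a}$ for every $a$. Since $tm\ge n^{2\vep}$, the function $Z^\circ$ differs negligibly from an element of $\cT_{k-m}$.

\emph{Step 3: dilating the sample.} On $[x-1,x)$ put
\[
r(y)=(1-C_2t)1_A(\lambda y),\qquad\bar p(y)=p(y)-\lambda^{-1}(rp)(y/\lambda).
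\]
By \eqref{dil}, a large constant $C_2$ ensures that
\begin{equation}\label{pbar}
0\le\bar p(y)\le C\,((1-r)p)(y/\lambda).
\end{equation}
Let $\varpi=\int\bar p=\int(1-r)p$. Independently for each $i$, set $Y_i^\circ=\lambda Y_i$ with probability $r(Y_i)$, and otherwise draw $Y_i^\circ$ from $\bar p/\varpi$. Given $x$, the $Y_i^\circ$ are i.i.d.\ with density $p$.

Let $F^\circ$ and $\wt J^\circ_j$ be computed from this new sample. The functional $\cE$ is convex and $F^\circ$ is concave. Both vanish at $0$ and are $n^C$-Lipschitz in the supremum norm. Truncating $Z^\circ$ to degree $k-m$ and dividing by $1+Ct$ therefore gives a polynomial with $\cE\le M$, and
\begin{equation}\label{comp}
(1+Ct)\,\E\wt J_{k-m}=(1+Ct)\,\E\wt J^\circ_{k-m}\ge\E F^\circ(Z^\circ)-1 .
\end{equation}

\emph{Step 4: the loss.} Put
\[
R=\frac1{n\varpi}\sum_i\{1-r(Y_i)\},\qquad T=n\int\psi(y,Z^\circ(y))\,\bar p(y)\,dy .
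\]
A retained point satisfies $Z^\circ(Y_i^\circ)=Z(Y_i)$, and $\int Z^\circ p=\int rZp+\int Z^\circ\bar p$. Averaging over the redrawing, with $Y=(Y_1,\dots,Y_n)$, we get
\begin{equation}\label{loss}
\begin{split}
\E[F^\circ(Z^\circ)\mid Y,x]={}&\nu_n(rZ)-\sum_ir(Y_i)\,\psi(\lambda Y_i,Z(Y_i))\\
&+(R-1)\,n\int Z^\circ\bar p-RT .
\end{split}
\end{equation}
The set $\{r=0\}$ is an arc around $x$ of length between $4t$ and $Ct$. So the average $\bar r$ of $r$ over $x$ is a non-random function on $\T$ with $0\le1-\bar r\le Ct$. By \eqref{emp}, \eqref{self} and \eqref{dil}, the first two terms in \eqref{loss} have expectation at least $\E F(Z)-CtM$.

For the last two terms, note that $\E[(R-1)^2\mid x]\le1/(n\varpi)$. Also $R\le C\Xi$, because the arc $\{r=0\}$ is longer than $1/k$ and $p$ has constant order near it. Since $\bar p\le p$, we have $T\le2M$. By \eqref{dil} and \eqref{pbar},
\[
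\E[T\mid Y]\le Cn\int\psi(y,Z(y))(1-\bar r)\,p\le CtM .
\]
As in \eqref{orl}, $n\int|Z^\circ|\bar p\le C\sqrt{n\varpi M}+CT$. The last two terms are thus bounded in modulus by
\[
C|R-1|\sqrt{n\varpi M}+C\,\Xi\,T .
\]
The expectation of this bound is at most $C\sqrt M+CtM\le CtM$, since $t^2M\ge1$.

We conclude that $\E F^\circ(Z^\circ)\ge\E\wt J_{k+m}-CtM$. The proposition follows from \eqref{comp} and $\E\wt J_{k-m}\le CM$.
\end{proof}

\subsection{Comparison with the likelihood of the wrapped sample}
Put $\rho=p_\theta/p$ and $L_n(\theta)=\sum_i\log\rho(Y_i)$. Let $s$ stand for the constant $1$ or for a component of $\partial_\theta\log p_\theta$. We call the functions $s$, $s\rho$ and $s/\rho$ \emph{multipliers}. By Lemma \ref{lem:dens}, every multiplier $h$ satisfies $|h^{(l)}|\le C_ln^Cd^{-l}$, where the exponent $C$ does not depend on $l$.

Let $\chi:\T\to[0,1]$ be smooth, equal to $1$ for $\|y\|\le k^{-1/2}$ and to $0$ for $\|y\|\ge2k^{-1/2}$, with $|\chi^{(l)}|\le C_lk^{l/2}$. Then
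\[
|((1-\chi)h)^{(l)}|\le C_ln^Ck^{l/2},\qquad|(\chi h)^{(l)}|\le C_ln^C\max(\sqrt k,1/\tau)^l .
\]
Here $\sqrt k\le mn^{-\vep}$ and $\max(\sqrt k,1/\tau)\le kn^{-\delta/2}$. Truncation of the Fourier series therefore shows that, up to negligible errors,
\begin{equation}\label{mult}
(1-\chi)h\in\cT_m,\qquad\chi h\in\cT_{k_1-k},\qquad h\in\cT_{k_1-k}.
\end{equation}

\begin{proposition}\label{prop:id}
Put $\Delta=J_{k+m}-J_{k-m}+\sqrt k\log^2n$. On $\cG$, for all $\theta\in\cC$, $\ell_n(\theta)$ is finite and
\[
|\ell_n(\theta)-\ell_n(\theta_0)-L_n(\theta)|\le C\Delta,\qquad|\partial_\theta\ell_n(\theta)-\partial_\theta L_n(\theta)|\le C\Delta\log n .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: finiteness.} By \eqref{mult}, the weights $a_i\rho(Y_i)\ge n^{-C}$ integrate each $q\in\cT_k$ against $p_\theta$ with an error that is a negligible multiple of $\|q\|_\infty$. By Proposition \ref{prop:w} (a), $\|q\|_\infty\le n^C\sum|q(Y_i)|$. The Hahn--Banach theorem thus provides a negligible correction that makes these weights exact. So $\ell_n(\theta)$ is finite and \eqref{dual} holds. Applying the corrected weights to $q_\theta$, which is positive on the sample, gives $\sum q_\theta(Y_i)\le n^C$. Hence $\|q_\theta\|_\infty\le n^C$.

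\emph{Step 2: a comparison pair independent of $\theta$.} Write $\chi_i=\chi(Y_i)$ and define
\[
\bar q=\chi+(1-\chi)q_{k-m},\qquad\bar w_i=\chi_ia_i+\frac{1-\chi_i}{q_{k+m}(Y_i)} .
\]
Both $\bar q(Y_i)$ and $\bar w_i$ are positive. By \eqref{mult}, for every multiplier $h$ and every $q\in\cT_k$ with $\|q\|_\infty\le n^C$,
\begin{equation}\label{pair}
h\bar q\simeq\text{an element of }\cT_k,\qquad\sum_i\bar w_i(hq)(Y_i)\simeq n\int hqp .
\end{equation}
We claim that
\begin{equation}\label{gap}
\sum_iD(\bar w_i\bar q(Y_i))\le C\Delta .
\end{equation}
Put $Z=q_{k-m}-1$, so that $\int Zp=0$. The left side of \eqref{gap} is the sum of the three left sides below:
\begin{align*}
\sum_iD(\bar w_i)&\le J_{k+m}+\sum_i\chi_iD(a_i),\\
-\sum_i\log\bar q(Y_i)&\le-J_{k-m}+\sum_i\chi_i\log(1+Z(Y_i)),\\
\sum_i\bar w_i\{\bar q(Y_i)-1\}&\simeq-n\int\chi Zp\simeq-\sum_i\chi_ia_iZ(Y_i).
\end{align*}
The first two lines use convexity, and the third uses \eqref{pair} and \eqref{mult}. Since $\log(1+z)-az\le D(a)$, the total is at most $J_{k+m}-J_{k-m}+2\sum\chi_iD(a_i)+1$. Now \eqref{asum} gives \eqref{gap}.

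\emph{Step 3: the identity.} Factor $\bar w_i\bar q(Y_i)=P_iQ_i$, where
\[
P_i=\frac{\bar q}{\rho\,q_\theta}(Y_i),\qquad Q_i=\bar w_i\,(\rho\,q_\theta)(Y_i).
\]
The weights $1/q_\theta(Y_i)$ are exact on $\cT_k$ for $p_\theta$. With $s_i=s(Y_i)$, this and \eqref{pair} give
\[
\sum s_iP_i\simeq n\int s\bar qp\simeq\sum s_iP_iQ_i,\qquad\sum s_iQ_i\simeq n\int s\,q_\theta p_\theta .
\]
Therefore
\begin{equation}\label{key}
\sum_is_i(P_i-1)(Q_i-1)\simeq\sum_is_i-n\int s\,q_\theta p_\theta .
\end{equation}
By \eqref{dual}, the right side is $0$ for $s=1$. For the other choices of $s$ it is a component of $\partial_\theta L_n-\partial_\theta\ell_n$. We combine this with the elementary identity
\begin{equation}\label{el}
D(PQ)=D(P)+D(Q)+(P-1)(Q-1).
\end{equation}
Summing \eqref{el} and using \eqref{gap} and \eqref{key} with $s=1$, we get
\[
\sum_iD(P_i)+\sum_iD(Q_i)\le C\Delta .
\]
Since $D\ge0$, \eqref{el} then gives $\sum|(P_i-1)(Q_i-1)|\le C\Delta$. As $\|s\|_\infty\le C\log n$, the bound on the derivatives follows from \eqref{key}.

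Finally, $\sum Q_i\simeq n$, so that
\[
\ell_n(\theta)-L_n(\theta)-\sum_i\log\bar w_i=-\sum_i\log Q_i\simeq\sum_iD(Q_i)\in[0,C\Delta].
\]
Subtracting the same relation at $\theta_0$ proves the first bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:eff}}
By Proposition \ref{prop:dil},
\begin{equation}\label{rate}
\Delta\log n=O_p(n^\vep\sqrt k\log^5n)=o_p(\sqrt n).
\end{equation}
By \eqref{mult}, each component of $\partial_\theta\log p_\theta$ differs negligibly from an element of $\cT_k$. Its projection onto $\cT_k$ is then negligibly close to that element in $L^2(p_\theta)$. On $\cT_k$ the supremum norm is at most $n^C$ times the $L^2(p_\theta)$ norm. Thus $n\wt S_n\simeq\partial_\theta L_n$. Since $\vep$ can be taken arbitrarily small, Proposition \ref{prop:id} and \eqref{rate} prove \eqref{main}.

Let $f_\tau(x;\theta)=\sum_jf(x+2\pi j/\tau;\theta)$, so that
\[
L_n(\theta)=\sum_i\{\log f_\tau(X_i;\theta)-\log f_\tau(X_i;\theta_0)\}.
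\]
Let $l\le2$. By \eqref{fb}, $\partial_\theta^l\log f_\tau\to\partial_\theta^l\log f$ for each $x$, uniformly on $\cC$. By Lemma \ref{lem:dens}, these functions are bounded by $C\log^2(2+|x|)$, which has moments of all orders. Dominated convergence and the uniform law of large numbers give, in probability and uniformly on $\cC$,
\[
\frac1nL_n(\theta)\to\E\log\frac{f(X_1;\theta)}{f(X_1;\theta_0)},\qquad\frac1n\partial_\theta^2L_n(\theta)\to\E\,\partial_\theta^2\log f(X_1;\theta).
\]
Both limits are continuous. The first has its unique maximum at $\theta_0$, and the second equals $-I(\theta_0)$ there. At $\theta_0$ the scores of $f_\tau$ and $f$ are centred, and their difference tends to zero in $L^2$. Hence
\[
n^{-1/2}\partial_\theta L_n(\theta_0)=n^{-1/2}\sum_iS(X_i;\theta_0)+o_p(1).
\]

The first bound of Proposition \ref{prop:id} now shows that $\hat\theta_n\to\theta_0$ in probability. So w.h.p.\ $\partial_\theta\ell_n(\hat\theta_n)=0$, and the second bound together with \eqref{rate} gives $\partial_\theta L_n(\hat\theta_n)=o_p(\sqrt n)$. Taylor expansion of $\partial_\theta L_n$ about $\theta_0$ yields the linear representation of $\hat\theta_n$.

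Integrating the second bound along the segment from $\theta_0$ to $\hat\theta_n$, we obtain
\[
2\{\ell_n(\hat\theta_n)-\ell_n(\theta_0)\}=2L_n(\hat\theta_n)+o_p(1)=n(\hat\theta_n-\theta_0)^\top I(\theta_0)(\hat\theta_n-\theta_0)+o_p(1),
\]
which converges in law to $\chi_4^2$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{brant} {\sc Brant, R.} (1984) Approximate likelihood and probability calculations based on transforms. {\it Ann. Statist.} {\bf 12}, 989--1005.
\bibitem{cf} {\sc Carrasco, M. and Florens, J.P.} (2000) Generalization of GMM to a continuum of moment conditions. {\it Econometric Theory} {\bf 16}, 797--834.
\bibitem{ccc} {\sc Chang, J., Chen, S.X. and Chen, X.} (2015) High dimensional generalized empirical likelihood for moment restrictions with dependent data. {\it J. Econometrics} {\bf 185}, 283--304.
\bibitem{cpq} {\sc Chen, S.X., Peng, L. and Qin, Y.-L.} (2009) Effects of data dimension on empirical likelihood. {\it Biometrika} {\bf 96}, 711--722.
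\bibitem{csiszar} {\sc Csisz\'ar, I.} (1975) $I$-divergence geometry of probability distributions and minimization problems. {\it Ann. Probab.} {\bf 3}, 146--158.
\bibitem{din} {\sc Donald, S.G., Imbens, G.W. and Newey, W.K.} (2003) Empirical likelihood estimation and consistent tests with conditional moment restrictions. {\it J. Econometrics} {\bf 117}, 55--93.
\bibitem{fm} {\sc Feuerverger, A. and McDunnough, P.} (1981) On the efficiency of empirical characteristic function procedures. {\it J. Roy. Statist. Soc. Ser. B} {\bf 43}, 20--27.
\bibitem{hlo} {\sc Hayakawa, S., Lyons, T. and Oberhauser, H.} (2021) Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250.
\bibitem{hmv} {\sc Hjort, N.L., McKeague, I.W. and Van Keilegom, I.} (2009) Extending the scope of empirical likelihood. {\it Ann. Statist.} {\bf 37}, 1079--1111.
\bibitem{kov} {\sc Kovrijkine, O.} (2001) Some results related to the Logvinenko--Sereda theorem. {\it Proc. Amer. Math. Soc.} {\bf 129}, 3037--3047.
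\bibitem{kunis} {\sc Kunis, S.} (2026) Positive quadrature and mobile sampling of multivariate trigonometric polynomials. arXiv:2608.11915.
\bibitem{ko} {\sc Kunitomo, N. and Owada, T.} (2006) Empirical likelihood estimation of L\'evy processes. Discussion paper, Graduate School of Economics, University of Tokyo.
\bibitem{matsui} {\sc Matsui, M.} (2019) Asymptotics of maximum likelihood estimation for stable law with continuous parameterization. arXiv:1901.09303.
\bibitem{ms} {\sc Matsui, M. and Sueishi, N.} (2022) Trigonometrically approximated maximum likelihood estimation for stable law. arXiv:2209.08980.
\bibitem{mnw} {\sc Mhaskar, H.N., Narcowich, F.J. and Ward, J.D.} (2001) Spherical Marcinkiewicz--Zygmund inequalities and positive quadrature. {\it Math. Comp.} {\bf 70}, 1113--1130.
\bibitem{nsu} {\sc Neumayer, S., Sch\"afer, M. and Ullrich, T.} (2026) Random nodes with positive weights: Richter--Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.
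\bibitem{ns} {\sc Newey, W.K. and Smith, R.J.} (2004) Higher order properties of GMM and generalized empirical likelihood estimators. {\it Econometrica} {\bf 72}, 219--255.
\bibitem{nolan} {\sc Nolan, J.P.} (2020) {\it Univariate Stable Distributions: Models for Heavy Tailed Data}. Springer, Cham.
\bibitem{owen} {\sc Owen, A.B.} (1988) Empirical likelihood ratio confidence intervals for a single functional. {\it Biometrika} {\bf 75}, 237--249.
\bibitem{ql} {\sc Qin, J. and Lawless, J.} (1994) Empirical likelihood and general estimating equations. {\it Ann. Statist.} {\bf 22}, 300--325.
\bibitem{yudin} {\sc Yudin, V.A.} (1995) Covering a sphere and extremal properties of orthogonal polynomials. {\it Discrete Math. Appl.} {\bf 5}, 371--379.
\bibitem{new} An improved dimensional growth rate for empirical likelihood (2026). arXiv:2612.22418.
\end{thebibliography}
\end{document}
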